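\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\def\Tr{\operatorname{Tr}}
\def\Ent{\operatorname{Ent}}
\def\Re{\operatorname{Re}}
\def\SU{\mathrm{SU}}
\def\SO{\mathrm{SO}}
\def\g{\mathfrak g}
\def\E{\mathrm E}
\def\r{\mathrm r}
\def\cA{\mathcal A}
\def\cI{\mathcal I}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cX{\mathcal X}
\def\bT{\mathbf T}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title[Sharp inequalities for Haar random matrices]
{Sharp Beckner and logarithmic Sobolev inequalities for Haar distributed random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be $\SO(n)$ or $\SU(n)$ with the Hilbert--Schmidt metric, of
dimension $D$ and spectral gap $\lambda$. Ricci curvature gives functional
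inequalities on $G$ with a constant close to $\lambda/2$. For $n\ge12$ we prove
Beckner's inequality with the optimal constant $\lambda$ for all exponents
$1\le p\le2-\delta_n$, where $\delta_n\sim10/D$, and we show that it fails with
this constant for $2-2/D\le p\le2$. The logarithmic Sobolev constant of the
real or complex Stiefel manifold of $k$-frames, with the quotient metric, is
exactly $\lambda$ when $n\ge9k$. For $\SU(n)$ itself we show, with the help of
free entropy, that it lies asymptotically between $0.85\lambda$ and
$0.92\lambda$. As an application we obtain a free transportation cost
inequality for several unitaries with the optimal leading coefficient.
\end{abstract}

\maketitle

\section*{Introduction}

The logarithmic Sobolev inequality (LSI) of L.~Gross \cite{G} is the endpoint
$p=2$ of W.~Beckner's family \cite{Be} of inequalities
$$
\|f\|_2^2-\|f\|_p^2\le\frac{2-p}{c}\,\|\nabla f\|_2^2,\qquad 1\le p<2 .
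$$
On a compact manifold the constant $c$ cannot exceed the spectral gap
$\lambda$. For spheres one can take $c=\lambda$ throughout, including the
endpoint \cite{MW,BE}. The usual explanation is the criterion of D.~Bakry and
M.~Emery \cite{BE}, which compares $c$ with the Ricci curvature $\rho$. On
$\SO(n)$ and $\SU(n)$, however, $\rho$ is only about $\lambda/2$.

This loss is inherited by free probability. Following Ph.~Biane \cite{Bi},
F.~Hiai, D.~Petz and Y.~Ueda \cite{HPU} derived a free LSI and a free
transportation cost inequality (TCI) on the circle from the curvature of
$\SU(n)$, and they asked whether their constant in the free LSI is optimal
\cite[\S6.2]{HPU}. The TCI was extended to several unitaries in \cite{HU}.
I.~Popescu \cite{Po} gave proofs on the circle without matrices and pointed out
that the constants are not sharp. Behind these questions lies one about the
matrices themselves: which of $\rho$ and $\lambda$ governs the Haar measure?

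The lower bounds known to us for the LSI constant of these groups are all
$(1/2+o(1))\lambda$ or smaller; see \cite{R2,MM}. For Beckner's inequality the
rigidity method of \cite{BVV,DEL} gives a constant asymptotic to
$(2-p)\lambda+(p-1)\rho$. Hypercontractive estimates with unspecified absolute
constants are proved in \cite{EKLM}. Recently S.~L.~Cacciatori, T.~Shioya,
P.~Ursino and S.~Yokota \cite{CSUY} showed that the rescaled classical groups
converge to Gaussian spaces in Gromov's weak sense. Such a limit theorem
concerns sets of fixed measure, whereas free entropy concerns sets of measure
$e^{-sn^2}$.

Our first result is that the factor two can be recovered exactly, almost up to
the endpoint. Let $G$ be $\SO(n)$ or $\SU(n)$ with $n\ge12$, and let
$D=\dim G$. In \S3 we prove
$$
\|f\|_2^2-\|f\|_p^2\le\frac{2-p}{\lambda}\,\|\nabla f\|_2^2
\qquad\text{for }1\le p\le2-\delta_n,
$$
where $\delta_n$ is explicit and $\delta_n\sim10/D$. We also show that this is
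false for $p\ge2-2/D$. Thus the critical exponent is at distance of order
$1/D$ from $2$.

Our second result concerns the endpoint. In \S4 we prove that every smooth
function $f$ of the first $k$ columns satisfies
$$
\Ent(f^2)\le\frac2\lambda\,\|\nabla f\|_2^2\qquad\text{if }n\ge9k .
$$
This determines the LSI constant of the real and complex Stiefel manifolds, with
their quotient metrics, in that range. To our knowledge it had not been
determined for any $k\ge2$. Some restriction on $k$ is necessary: in the real
case the inequality is false when $2k\ge n-1$ and $n\ge5$. For the whole group
we prove in \S5 that the LSI constant $\alpha$ satisfies
$$
0.85\le\liminf_{n\to\infty}\frac{\alpha(\SU(n))}{\lambda}
\le\limsup_{n\to\infty}\frac{\alpha(\SU(n))}{\lambda}\le0.92 ,
$$
and that the lower bound also holds for $\SO(n)$. So $\alpha(\SU(n))$ is
asymptotic to neither the curvature nor the gap. The upper bound comes from
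free entropy, by using the random matrix approximation of \cite{HPU} in the
opposite direction. We do not determine the limit.

All the lower bounds rest on the integration by parts formulas of \S2. The
Bakry--Emery criterion discards the Hessian term in Bochner's formula. On $G$
the Hessian splits into four parts, in the same way as a curvature tensor, and
its two trace parts can be eliminated by a second Bochner formula in which the
Hessian is paired with the Riemann tensor. What remains is a sum of squares and
an explicit quartic form in the gradient. The pairing with the Riemann tensor
goes back to Y.~Matsushima \cite{Ma} and is central in geometric superrigidity
\cite{MSY}. We were led to its weighted form by an identity of Y.~Dabrowski
\cite{Da} for conjugate variables. F.~Baudoin and O.~Munteanu \cite{BM} used
another parallel tensor, the complex structure, to improve Beckner's inequality
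on K\"ahler manifolds. The heat flow argument is that of \cite{BE}, and the
perturbation argument for the negative results follows O.~Rothaus \cite{R1}.

In \S6 we deduce that the concentration inequality of M.~Gromov and V.~Milman
\cite{GM} holds with $\lambda$ in place of $\rho$, up to a correction which is
negligible for deviations $o(\sqrt n)$. Passing to the limit gives a free TCI
for several unitaries. The last section contains a check of the formulas on
spheres and lists what is left open.

\section{Preliminaries}

We fix the notation and record the facts used later.

\subsection{Notations}
Throughout, $G=G_n$ is $\SO(n)$ or $\SU(n)$ with $n\ge5$. Its Lie algebra $\g$
carries the inner product $\la K,L\ra=\Tr K^*L$ and the norm $|\cdot|$, and $G$
carries the corresponding bi-invariant metric. Tangent spaces are identified
with $\g$ by left translation. Integrals and $L^p$-norms refer to the Haar
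probability measure $dU$. The dimension $D$, the first non-zero eigenvalue
$\lambda$ of $-\Delta$ and the Ricci curvature $\rho$ are
$$
\begin{array}{c|ccc}
 & D&\lambda&\rho\\ \hline
\SO(n)& n(n-1)/2&(n-1)/2&(n-2)/4\\
\SU(n)& n^2-1&(n^2-1)/n&n/2
\end{array}
$$
In both cases $\lambda=D/n$, and the functions $\Re\Tr(AU)$ are eigenfunctions
for $\lambda$.

For $1\le k\le n-1$ let $V_{n,k}=G_n/G_{n-k}$ be the Stiefel manifold, with the
metric for which $G_n\to V_{n,k}$ is a Riemannian submersion. Its functions are
the functions on $G_n$ that depend only on the first $k$ columns. Its spectral
gap is again $\lambda$, and $V_{n,n-1}=G_n$.

\subsection{Beckner's inequality and the heat flow}
For $1\le p<2$ we say that $B_p(c)$ holds on $V_{n,k}$ if
$$
\frac{\|f\|_2^2-\|f\|_p^2}{2-p}\le\frac1c\,\|\nabla f\|_2^2
$$
for all smooth real $f$ on $V_{n,k}$. In $B_2(c)$, which is the LSI, the
left-hand side is replaced by its limit
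$\frac12\Ent(f^2)=\frac12\int f^2\log(f^2/\|f\|_2^2)\,dU$. We write
$\alpha(V_{n,k})$ for the largest $c$ such that $B_2(c)$ holds. It is enough to
test positive functions, and functions close to $1$ show that $c\le\lambda$.
Each $B_p(c)$ passes to Cartesian powers with the same constant \cite{G,LO}.

For a smooth real function $\phi$ on $G$ we put
$$
\xi=\nabla\phi,\qquad H=\nabla^2\phi,\qquad\Xi=\xi\otimes\xi,\qquad
\E[\,\cdot\,]=\int_G(\,\cdot\,)\,e^\phi\,dU,
$$
and for real $\delta$
$$
J_\delta(\phi):=\E\Bigl[|H|^2+\rho|\xi|^2+\delta\la H,\Xi\ra
+\frac\delta4|\xi|^4\Bigr].
$$
The following criterion is standard; see \cite{BE,BGL}.

\begin{lemma}\label{L-flow}
Let $1\le p\le2$, $\delta=2-p$ and $c>0$. If $J_\delta(\phi)\ge c\,\E|\xi|^2$ for
all smooth $\phi$ on $V_{n,k}$, then $B_p(c)$ holds on $V_{n,k}$.
\end{lemma}

\begin{proof}
For $f>0$ define $\phi_t$ by $e^{p\phi_t/2}=e^{t\Delta}(f^p)$. This is a
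function on $V_{n,k}$, and
$\partial_t\phi=\Delta\phi+|\xi|^2-\frac\delta2|\xi|^2$. By Bochner's formula
the first two terms contribute $-2\E[|H|^2+\rho|\xi|^2]$ to
$\frac d{dt}\E|\xi|^2$. The third contributes
$-\frac\delta2\E[|\xi|^4+4\la H,\Xi\ra]$. Hence
$\frac d{dt}\E|\xi|^2=-2J_\delta(\phi_t)$, and
$\E|\xi|^2\le4e^{-2ct}\|\nabla f\|_2^2$. For $\delta>0$ integrate
$\frac d{dt}\E[1]=-\frac\delta2\E|\xi|^2$ over $(0,\infty)$. For $\delta=0$
integrate $\frac d{dt}\E[\phi_t]=-\E|\xi|^2$.
\end{proof}

\subsection{Free entropy and free Fisher information on $\bT$}
Let $\mu$ be a probability measure on the unit circle with a continuous density
$h$ with respect to $d\theta/2\pi$. Its free entropy and free Fisher
information are
$$
\Sigma(\mu)=\iint\log|\zeta-\eta|\,d\mu(\zeta)\,d\mu(\eta),\qquad
F(\mu)=\frac13\Bigl(\int h^3\,\frac{d\theta}{2\pi}-1\Bigr).
$$
Suppose that $Q_\mu(\zeta)=2\int\log|\zeta-\eta|\,d\mu(\eta)$ is $C^1$, and let
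$f_n^2$ be the probability density on $\SU(n)$ proportional to
$\exp(-n\Tr Q_\mu(U))$. Then \cite[Proposition 6.1]{HPU}, with $Q=0$, states that
\begin{equation}\label{F-HPU}
\lim_{n\to\infty}\frac1{n^2}\Ent(f_n^2)=-\Sigma(\mu),\qquad
\lim_{n\to\infty}\frac4{n^3}\|\nabla f_n\|_2^2=F(\mu).
\end{equation}

\subsection{Symmetric tensors on $\g$}
Let $\cS$ be the space of symmetric tensors in $\g\otimes\g$, so that $H$ and
$\Xi$ take values in $\cS$. Let $\cI$ be the identity operator of $\cS$. Three
more Ad-invariant self-adjoint operators on $\cS$ are defined by
\begin{align*}
\la\cT(\xi\otimes\xi),\eta\otimes\eta\ra&=|\xi|^2|\eta|^2,\\
\la\cR(\xi\otimes\xi),\eta\otimes\eta\ra&=\Tr(\xi^2\eta^2),\\
\la\cX(\xi\otimes\xi),\eta\otimes\eta\ra&=\Tr(\xi\eta\xi\eta).
\end{align*}
We have $\cR=\r^*\r$, where $\r$ is the linear map from $\cS$ to the
self-adjoint (real or complex) matrices given by $\r(\xi\otimes\xi)=\xi^*\xi$.
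Let $\cS_0$ be the line spanned by the metric tensor $\r^*(I)$, and let $\cS_1$
be the image under $\r^*$ of the traceless matrices. The next lemma is a
computation, which is carried out in the Appendix.

\begin{lemma}\label{L-table}
There is an orthogonal decomposition
$\cS=\cS_0\oplus\cS_1\oplus\cS_+\oplus\cS_-$ on whose summands the above
operators act by the following scalars.
$$
\renewcommand{\arraystretch}{1.35}
\begin{array}{cc|cccc}
&&\cS_0&\cS_1&\cS_+&\cS_-\\ \hline
\text{both groups}&\cT&D&0&0&0\\ \hline
\SO(n)&\cR&\frac{n-1}2&\frac{n-2}4&0&0\\
&\cX&\frac12&\frac12&\frac12&-1\\ \hline
\SU(n)&\cR&\frac{n^2-1}n&\frac{n^2-4}{2n}&0&0\\
&\cX&-\frac1n&-\frac2n&1&-1
\end{array}
$$
\end{lemma}

The components of $A\in\cS$ are denoted by $A_0,A_1,A_+,A_-$.

\section{A Bochner formula for $\SO(n)$ and $\SU(n)$}

In this section $n\ge9$. We look for integral identities which remove the
components $H_0$ and $H_1$ from $J_\delta$. Put
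$$
\cN_1=\cT-\cI,\qquad\cN_2=\cR-\cX,\qquad\cK_1=\cT+2\cI,\qquad\cK_2=2\cR+\cX .
$$

\begin{lemma}\label{L-ibp}
Let $\phi$ be a smooth real function on $G$.
\begin{itemize}
\item[(i)] If $\cA$ is a linear combination of $\cK_1$ and $\cK_2$, then
$\E\la\cA(H+\frac13\Xi),\Xi\ra=0$.
\item[(ii)] If $\cA$ is a linear combination of $\cN_1$ and $\cN_2$, then
$\la\cA\Xi,\Xi\ra=0$, and there is a constant $c(\cA)$, independent of $\phi$,
such that
$$
\E\la\cA H,H+\Xi\ra=c(\cA)\,\E|\xi|^2 .
$$
\end{itemize}
\end{lemma}

\begin{proof}
An Ad-invariant tensor on $\g$ defines a bi-invariant, hence parallel, tensor
field on $G$. We use an orthonormal basis $(K_a)$ of $\g$ and sum over repeated
indices.

(i) The operators $\cK_1$ and $\cK_2$ are the full polarizations of the quartic
forms $3|\xi|^4$ and $3\Tr\xi^4$. So $\cA$ is given by a totally symmetric
parallel tensor $A_{abcd}$. The divergence of the vector field
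$e^\phi A_{abcd}\xi_b\xi_c\xi_d$ is $e^\phi\la\cA(3H+\Xi),\Xi\ra$, and its
integral is zero.

(ii) On the pair $\xi\otimes\xi$, $\eta\otimes\eta$ the operators $\cN_1$ and
$\cN_2$ give $|\xi|^2|\eta|^2-\la\xi,\eta\ra^2$ and $\frac12|[\xi,\eta]|^2$,
respectively. Both vanish for $\eta=\xi$. Moreover
$\la\cA A,B\ra=P_{acbd}A_{ab}B_{cd}$, where $P$ is a linear combination of
$$
\delta_{ab}\delta_{cd}-\delta_{ad}\delta_{cb}\qquad\text{and}\qquad
\tfrac12\la[K_a,K_c],[K_b,K_d]\ra .
$$
The tensor $P$ is parallel and antisymmetric in $a,c$. Therefore the divergence
of $e^\phi P_{acbd}\xi_bH_{cd}$ equals
$$
e^\phi\Bigl(\la\cA(H+\Xi),H\ra
+\tfrac12\,\xi_bP_{acbd}[\nabla_a,\nabla_c]\xi_d\Bigr).
$$
By the Ricci identity the last term is an Ad-invariant quadratic form in $\xi$
with constant coefficients. Since $\g$ is simple, it is a constant multiple of
$|\xi|^2$. Integration finishes the proof.
\end{proof}

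We now choose the combinations which act as the identity on
$\cS_0\oplus\cS_1$:
\begin{align*}
\SO(n):\quad&\cN=\frac{4(n-1)\cN_2-2\cN_1}{(n-2)(n-3)},&
\cK&=\frac{2(n-1)\cK_2-2\cK_1}{(n-3)(n+1)};\\
\SU(n):\quad&\cN=\frac{2(n^2-1)\cN_2-n\,\cN_1}{n^3},&
\cK&=\frac{n(n^2-1)\cK_2-(n^2+3)\cK_1}{n^2(n^2-9)} .
\end{align*}
Substituting the scalars of Lemma \ref{L-table} shows that
\begin{equation}\label{F-NK}
\cN=\cK=\cI\ \text{ on }\cS_0\oplus\cS_1,\qquad
\cI-\cN=m_\pm,\quad\cK-\cN=m_\pm\ell_\pm\ \text{ on }\cS_\pm,
\end{equation}
where
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc}
&m_+&m_-&\ell_+&\ell_-\\ \hline
\SO(n)&\frac{n-1}{n-3}&\frac{(n-1)(n-8)}{(n-2)(n-3)}&\frac3{n+1}&-\frac6{n-8}\\
\SU(n)&\frac{(n^2-1)(n+2)}{n^3}&\frac{(n^2-1)(n-2)}{n^3}&\frac3{n+3}&-\frac3{n-3}
\end{array}
$$
Note that $m_\pm>0$.

\begin{lemma}\label{L-const}
For every smooth real $\phi$,
$$
\E\la\cN H,H+\Xi\ra=(\lambda-\rho)\,\E|\xi|^2 .
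$$
\end{lemma}

\begin{proof}
We have to identify $c(\cN)$. Let $g(U)=\Re\Tr U$. Its Hessian is the quadratic
form $K\mapsto\Re\Tr(UK^2)$, that is, $-\r^*(\frac12(U+U^*))$. It lies in
$\cS_0\oplus\cS_1$, where $\cN$ is the identity. Apply Lemma \ref{L-ibp}\,(ii)
to $\phi=tg$, divide by $t^2$ and let $t\to0$. This gives
$\int|\nabla^2g|^2=c(\cN)\int|\nabla g|^2$. By Bochner's formula the left-hand
side equals $(\lambda-\rho)\int|\nabla g|^2$.
\end{proof}

Put $a=-\ell_+\ell_-$, $b=-(\ell_++\ell_-)$ and $\kappa(\xi)=\la\cK\Xi,\Xi\ra$.
Explicitly, for $\SO(n)$,
\begin{equation}\label{F-SO}
\begin{gathered}
a=\frac{18}{(n+1)(n-8)},\qquad b=\frac{3(n+10)}{(n+1)(n-8)},\\
\kappa(\xi)=\frac{(n-8)\,a}{3(n-3)}\Bigl((n-1)\Tr\xi^4-|\xi|^4\Bigr),
\end{gathered}
\end{equation}
and for $\SU(n)$,
\begin{equation}\label{F-SU}
\begin{gathered}
a=\frac9{n^2-9},\qquad b=\frac{18}{n^2-9},\\
\kappa(\xi)=\frac a{3n^2}\Bigl(n(n^2-1)\Tr\xi^4-(n^2+3)|\xi|^4\Bigr).
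\end{gathered}
\end{equation}
From \eqref{F-NK}, $\la\cN\Xi,\Xi\ra=0$ and $\ell_\pm^2=a-b\ell_\pm$ we obtain
\begin{equation}\label{F-mom}
\begin{gathered}
\sum_\pm m_\pm|\Xi_\pm|^2=|\xi|^4,\qquad
\sum_\pm m_\pm\ell_\pm|\Xi_\pm|^2=\kappa(\xi),\\
\sum_\pm m_\pm\ell_\pm^2|\Xi_\pm|^2=a|\xi|^4-b\,\kappa(\xi).
\end{gathered}
\end{equation}

\begin{thm}\label{T-Boch}
Let $n\ge9$. For every real $\delta$ and every smooth real $\phi$ on $G$,
$$
J_\delta(\phi)-\lambda\,\E|\xi|^2
=\sum_\pm m_\pm\,\E\Bigl|H_\pm+\frac{\delta+(1-\delta)\ell_\pm}2\,\Xi_\pm\Bigr|^2
+\frac{1-\delta}4\,\E\,\Theta_\delta(\xi),
$$
where
\begin{equation}\label{F-Theta}
\Theta_\delta(\xi)=\bigl(\delta-(1-\delta)a\bigr)|\xi|^4
+\Bigl(\frac43-2\delta+(1-\delta)b\Bigr)\kappa(\xi).
\end{equation}
For each $\xi$ the quantity $\Theta_\delta(\xi)$ is non-decreasing in $\delta$.
\end{thm}

\begin{proof}
By Lemma \ref{L-const} the left-hand side is
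$$
\E\Bigl[\la(\cI-\cN)H,H\ra+\la(\delta\cI-\cN)H,\Xi\ra+\frac\delta4|\xi|^4\Bigr].
$$
Add $(1-\delta)\E\la\cK(H+\frac13\Xi),\Xi\ra$, which vanishes by Lemma
\ref{L-ibp}\,(i). The operator in the mixed term becomes
$\delta(\cI-\cN)+(1-\delta)(\cK-\cN)$, which is zero on $\cS_0\oplus\cS_1$. By
\eqref{F-NK} and \eqref{F-mom} the result is
$$
\sum_\pm m_\pm\,\E\Bigl[|H_\pm|^2
+\bigl(\delta+(1-\delta)\ell_\pm\bigr)\la H_\pm,\Xi_\pm\ra
+\Bigl(\frac\delta4+\frac{(1-\delta)\ell_\pm}3\Bigr)|\Xi_\pm|^2\Bigr].
$$
Completing the squares gives the stated formula with
\begin{equation}\label{F-Theta2}
\Theta_\delta(\xi)=\sum_\pm m_\pm
\Bigl(\frac43\ell_\pm-\ell_\pm^2+\delta(1-\ell_\pm)^2\Bigr)|\Xi_\pm|^2 .
\end{equation}
This is non-decreasing in $\delta$, and it equals \eqref{F-Theta} by
\eqref{F-mom}.
\end{proof}

\section{Sharp Beckner inequalities for $\SO(n)$ and $\SU(n)$}

By Lemma \ref{L-flow} and Theorem \ref{T-Boch}, the inequality $B_p(\lambda)$
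follows as soon as $\Theta_{2-p}\ge0$. We begin with a necessary condition,
which will show that the range obtained in this way has the right order.

\begin{lemma}\label{L-nec}
Let $g$ be a real function on $V_{n,k}$ with $-\Delta g=\lambda g$ and
$\|g\|_2=1$. Suppose that $g^2-1=\sum_jw_j$ is a finite sum of mutually
orthogonal real eigenfunctions on $V_{n,k}$, with eigenvalues
$\lambda_j>\lambda$, and put $v_j=\|w_j\|_2^2$. If $1<p\le2$ and $B_p(\lambda)$
holds on $V_{n,k}$, then
\begin{equation}\label{F-nec}
\frac{3-p}3\Bigl(1+\sum_jv_j\Bigr)+p-1\ge(p-1)\sum_j\frac{v_j}{\lambda_j/\lambda-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\frac{p-1}2\sum_j(\lambda_j/\lambda-1)^{-1}w_j$ and $f=1+tg+t^2h$. The
integrals of $g$, $h$, $gh$ and $g^3$ vanish. By Taylor's formula the left-hand
side of $B_p(\lambda)$ is
$$
t^2+t^4\Bigl(\int h^2+(p-1)\int g^2h-\frac{(p-1)(3-p)}{12}\int g^4
-\frac{(p-1)^2}4\Bigr)+O(t^5),
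$$
also for $p=2$. The right-hand side is $t^2+t^4\lambda^{-1}\int|\nabla h|^2$.
Compare the coefficients of $t^4$, use $\int g^4=1+\sum_jv_j$, and divide by
$(p-1)/4$.
\end{proof}

Define
\begin{equation}\label{F-delta}
\delta_n=\frac{20}{(n+1)(n-8)}\ \text{ for }\SO(n),\qquad
\delta_n=\frac{10}{n^2-9}\ \text{ for }\SU(n).
\end{equation}
In both cases $\delta_n=\frac{10}9a$ and $\delta_n\sim10/D$.

\begin{thm}\label{T-Beck}
Let $G$ be $\SO(n)$ or $\SU(n)$ with $n\ge12$. If $1\le p\le2-\delta_n$, then
every smooth real $f$ on $G$ satisfies
$$
\|f\|_2^2-\|f\|_p^2\le\frac{2-p}\lambda\,\|\nabla f\|_2^2 ,
$$
and the constant is optimal. If $2-2/D\le p\le2$, then $B_p(\lambda)$ does not
hold on $G$.
\end{thm}

\begin{proof}
The Cauchy--Schwarz inequality gives $\Tr\xi^4\ge|\xi|^4/n$. By \eqref{F-SO}
and \eqref{F-SU} it follows that $\kappa(\xi)\ge-\frac a{3n}|\xi|^4$. For
$n\ge12$ we have $\delta_n\le2/3$ and $0<b\le4/3$. So for $\delta=\delta_n$ the
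coefficient of $\kappa(\xi)$ in \eqref{F-Theta} lies in $[0,8/3]$, and
$$
\Theta_{\delta_n}(\xi)\ge\Bigl(\frac{10a}9-a-\frac{8a}{9n}\Bigr)|\xi|^4\ge0 .
$$
Hence $\Theta_\delta\ge0$ for $\delta_n\le\delta\le1$. Theorem \ref{T-Boch} and
Lemma \ref{L-flow} give the first assertion.

For the second we use Lemma \ref{L-nec}. On $\SO(n)$ take $g=\Tr U$. Then
$g^2-1$ is the sum of the characters of the traceless symmetric square and of
the exterior square of the defining representation. Their eigenvalues are $n$
and $n-2$, and both have norm one. Thus \eqref{F-nec} reads
$$
2\ge(p-1)\Bigl(\frac{n-1}{n+1}+\frac{n-1}{n-3}\Bigr),
$$
that is, $2-p\ge4/(n-1)^2>2/D$.

On $\SU(n)$ take $g=\sqrt2\,\Re\Tr U$. Then $g^2-1$ is the sum of the real parts
of the characters of the symmetric and exterior squares and of the adjoint
character. The $v_j$ are $\frac12,\frac12,1$, and the eigenvalues are
$2(n-1)(n+2)/n$, $2(n+1)(n-2)/n$ and $2n$. The left-hand side of \eqref{F-nec}
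is again $2$, and the sum on the right is
$$
\frac{n^2-3}{n^2-9}+\frac{n^2-1}{n^2+1}
=2+\frac6{n^2-9}-\frac2{n^2+1}>\frac{2(n^2-1)}{n^2-3}.
$$
Therefore $2-p>2/(n^2-1)=2/D$.
\end{proof}

\section{Sharp LSI for Stiefel manifolds}

We turn to the endpoint $p=2$. Formula \eqref{F-Theta} shows that
$\Theta_0(\xi)\ge0$ when $\Tr\xi^4$ is large compared with $|\xi|^4/n$. This
happens for the gradient of a function of few columns.

\begin{lemma}\label{L-rank}
Let $2k<n$ and let $\xi\in\g$ be orthogonal to the Lie algebra of $G_{n-k}$.
Then
$$
\Tr\xi^4\ge\frac{|\xi|^4}{2k}\ \text{ for }\SO(n),\qquad
\Tr\xi^4\ge\Bigl(1-\frac kn\Bigr)^2\frac{|\xi|^4}{2k}\ \text{ for }\SU(n).
$$
\end{lemma}

\begin{proof}
In the real case the lower right $(n-k)\times(n-k)$ block of $\xi$ vanishes. So
$\xi$ has rank at most $2k$, and the Cauchy--Schwarz inequality applies.

In the complex case that block is $i\theta I$ with $\theta$ real. Hence
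$i\theta$ is an eigenvalue of $\xi$ of multiplicity at least $n-2k$. The upper
left block has trace $-i(n-k)\theta$, so
$$
(n-k)^2\theta^2\le k\bigl(|\xi|^2-(n-k)\theta^2\bigr).
$$
Thus $(n-2k)\theta^2\le\frac kn|\xi|^2$. The squared moduli of the other $2k$
eigenvalues therefore add up to at least $(1-k/n)|\xi|^2$. Apply the
Cauchy--Schwarz inequality to them.
\end{proof}

\begin{thm}\label{T-St}
If $n\ge9k$, then $B_p(\lambda)$ holds on the real and the complex Stiefel
manifold $V_{n,k}$ for all $1\le p\le2$. In particular
$$
\alpha(V_{n,k})=\lambda .
$$
In the real case, $\alpha(V_{n,k})<\lambda$ whenever $n\ge5$ and
$(n-1)/2\le k\le n-1$.
\end{thm}

By \cite{G,OV}, for $n\ge9k$ the heat semigroup of $V_{n,k}$ is therefore a
contraction from $L^p$ to $L^q$ as soon as $e^{2\lambda t}\ge(q-1)/(p-1)$, where
$1<p\le q<\infty$, and Talagrand's TCI holds with the constant $\lambda$. Both
constants are optimal.

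\begin{proof}
Let $n\ge9k$ and let $\phi$ be a function on $V_{n,k}$. Then Lemma \ref{L-rank}
applies to $\xi=\nabla\phi$ at every point. By Theorem \ref{T-Boch} and Lemma
\ref{L-flow} it is enough to show that
$$
\Theta_0(\xi)=\Bigl(\frac43+b\Bigr)\kappa(\xi)-a|\xi|^4\ge0 .
$$
In the real case $n-1\ge8k$, so $(n-1)\Tr\xi^4\ge4|\xi|^4$. By \eqref{F-SO},
$$
\Bigl(\frac43+b\Bigr)\kappa(\xi)\ge\frac{4n^2-19n+58}{3(n+1)(n-3)}\,a|\xi|^4
\ge a|\xi|^4,
$$
because $n^2-13n+67>0$. In the complex case $n\Tr\xi^4\ge\frac{32}9|\xi|^4$. By
\eqref{F-SU},
$$
\kappa(\xi)\ge\frac{23n^2-59}{27n^2}\,a|\xi|^4\ge\frac34\,a|\xi|^4 .
$$
This proves the first assertion.

For the second, let $g=\sqrt{n/k}\,\sum_{i\le k}U_{ii}$ on the real Stiefel
manifold. Then $g^2-1=w_++w_-$, where $w_+$ and $w_-$ are matrix coefficients of
the traceless symmetric square and of the exterior square, with eigenvalues $n$
and $n-2$. They are functions on $V_{n,k}$, since the spectral projections of
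$\Delta$ commute with right translations. Schur's orthogonality relations give
$$
v_-=\frac{n^2}{k^2}\binom k2\binom n2^{-1}=\frac{n(k-1)}{k(n-1)} .
$$
Integration by parts gives $\int|\nabla g^2|^2=\frac43\lambda\int g^4$, which
means
$$
(n+2)v_++(n-4)v_-=2(n-1).
$$
If $B_2(\lambda)$ holds, then \eqref{F-nec} says
$$
\frac{n-2}{n+1}\,v_++\frac n{n-3}\,v_-\le2 .
$$
Eliminating $v_+$ we get $v_-\le n(n-3)/(n^2-2n+2)$, that is,
\begin{equation}\label{F-k}
k(2n-1)\le n^2-2n+2 .
\end{equation}
This is false when $2k\ge n-1$ and $n\ge5$.
\end{proof}

\section{LSI for $\SO(n)$ and $\SU(n)$}

Theorem \ref{T-Beck} shows that $\alpha(G)<\lambda$. We now estimate the
difference. For the lower bound we keep a part of $H_0$ and $H_1$ instead of
eliminating them.

\begin{lemma}\label{L-07}
For all sufficiently large $n$ and every smooth real $\phi$ on $G$,
$$
\E|H|^2\ge0.7\,(\lambda-\rho)\,\E|\xi|^2 .
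$$
\end{lemma}

\begin{proof}
Let $t=0.7$, $s=0.287$ and $c=2-t-s$, and put
$$
\cQ=|H|^2-t\la\cN H,H+\Xi\ra
+\Bigl\la\Bigl(s\cK+\frac cD\cK_1\Bigr)\Bigl(H+\frac13\Xi\Bigr),\Xi\Bigr\ra .
$$
By Lemmas \ref{L-ibp} and \ref{L-const},
$\E\cQ=\E|H|^2-t(\lambda-\rho)\E|\xi|^2$. We show that $\cQ\ge0$ for all
$H\in\cS$ and $\xi\in\g$ when $n$ is large.

Let $Z=|H|^2+|\Xi_0|^2+|\Xi_1|^2$. All error terms below are uniform in $H$ and
$\xi$. We have $|\Xi_0|^2=|\xi|^4/D$, so $|\Xi|=O(n)|\Xi_0|$. By Lemma
\ref{L-table},
$$
\Tr\xi^4=\la\cR\Xi,\Xi\ra=\frac{|\xi|^4}n+r_1|\Xi_1|^2,
$$
where $r_1$ is the value of $\cR$ on $\cS_1$. Insert this in \eqref{F-SO} and
\eqref{F-SU}, and then use \eqref{F-mom} together with $m_\pm\to1$, $aD\to9$
and $b\to0$. We obtain
$$
\kappa(\xi)=\frac32|\Xi_1|^2+o(Z),\qquad
\sum_\pm\ell_\pm^2|\Xi_\pm|^2=9|\Xi_0|^2+o(Z).
$$
On $\cS_\pm$ the operators $\cN$ and $\cK$ act by $-\frac23\ell_\pm+O(n^{-2})$
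and $\frac13\ell_\pm+O(n^{-2})$, and $\ell_\pm=O(1/n)$. The operator $\cK_1/D$
is the projection onto $\cS_0$ plus $2\cI/D$, and
$\la\cK_1\Xi,\Xi\ra=3D|\Xi_0|^2$. Collecting terms, we find
\begin{align*}
\cQ={}&(1-t)|H_0+\Xi_0|^2+\Bigl(1-s-\frac{(s+2t)^2}4\Bigr)|\Xi_0|^2\\
&+(1-t)|H_1|^2+(s-t)\la H_1,\Xi_1\ra+\frac s2|\Xi_1|^2\\
&+\sum_\pm\Bigl|H_\pm+\frac{s+2t}6\,\ell_\pm\Xi_\pm\Bigr|^2+o(Z).
\end{align*}
The first line is positive definite in $(H_0,\Xi_0)$, because
$1-s=0.713>0.8435^2$. The second is positive definite in $(H_1,\Xi_1)$, because
$(s-t)^2=0.170569<0.1722=2s(1-t)$. Since $|\ell_\pm\Xi_\pm|=O(|\Xi_0|)$, the
displayed terms other than $o(Z)$ add up to at least a fixed positive multiple
of $Z$. Hence $\cQ\ge0$ for large $n$.
\end{proof}

\begin{thm}\label{T-LSI}
For $G_n=\SO(n)$ and for $G_n=\SU(n)$,
$$
\liminf_{n\to\infty}\frac{\alpha(G_n)}\lambda\ge0.85 .
$$
Moreover
$$
\limsup_{n\to\infty}\frac{\alpha(\SU(n))}\lambda\le0.92 .
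$$
\end{thm}

\begin{proof}
Lemmas \ref{L-07} and \ref{L-flow} give $\alpha(G_n)\ge0.7\lambda+0.3\rho$ for
large $n$, and $\rho/\lambda\to1/2$.

For the upper bound apply the LSI to the functions $f_n$ in \eqref{F-HPU}. Since
$\lambda\sim n$, the upper limit is at most $F(\mu)/(-2\Sigma(\mu))$ for every
non-uniform $\mu$ to which \eqref{F-HPU} applies. We take the semicircular law
of radius $R=5/2$ in the angle $\theta\in[-\pi,\pi)$. Its density
$$
h(\theta)=\frac4R\sqrt{\bigl(1-\theta^2/R^2\bigr)_+}
$$
is H\"older continuous. So its conjugate function is continuous and $Q_\mu$ is
$C^1$. We have $F(\mu)=4/R^2-1/3=23/75$.

For $0<|u|<2\pi$,
$$
-\log\Bigl|2\sin\frac u2\Bigr|\ge-\log|u|+\frac{u^2}{24}+\frac{u^4}{2880}
+\frac{u^6}{181440},
$$
because the omitted Taylor coefficients are positive. Let $u$ be the difference
of two independent angles with this law. Then $-\log|u|$ has mean
$\frac14-\log\frac R2$, and $u^2,u^4,u^6$ have means $R^2/2$, $5R^4/8$ and
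$35R^6/32$. Therefore
$$
-\Sigma(\mu)\ge0.25-0.223144+0.130208+0.008477+0.001471>0.167,
$$
and $F(\mu)/(-2\Sigma(\mu))<0.92$.
\end{proof}

\section{Concentration and free TCI for several unitaries}

The curvature bound gives the estimate $e^{-\rho r^2/2}$ for deviations of
Lipschitz functions \cite{GM,BGL}. Theorem \ref{T-Beck} replaces $\rho$ by
$\lambda$ until $r$ is comparable with $\sqrt n$, which is the order of the
diameter of $G$.

\begin{thm}\label{T-conc}
Let $n\ge12$ and $d\ge1$, and let $g$ be a $1$-Lipschitz function on the
Riemannian product $G^d$. For $r>0$ and $y=\lambda r^2/2$,
$$
\operatorname{Prob}\Bigl(g\ge\int g+r\Bigr)\le\exp\bigl(-y(1-\delta_ny)\bigr),
$$
where $\delta_n$ is given by \eqref{F-delta} and the probability is the Haar
measure.
\end{thm}

\begin{proof}
We use the iteration of \cite{LO}. Assume $\int g=0$, and write
$\delta=\delta_n$, $p=2-\delta$ and $Z(t)=\int e^{tg}$. The inequality
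$B_p(\lambda)$ on $G^d$, applied to $e^{tg/2}$, gives
$$
\Bigl(1-\frac{\delta t^2}{4\lambda}\Bigr)Z(t)\le Z(pt/2)^{2/p}.
$$
For $t>0$ with $\delta t^2<4\lambda$ it follows that
$$
\frac{\log Z(t)}t-\frac{\log Z(pt/2)}{pt/2}
\le\frac{\delta t/4\lambda}{1-\delta t^2/4\lambda}.
$$
Sum this over the points $t(p/2)^j$, $j\ge0$, which add up to $2t/\delta$. We get
$$
\log Z(t)\le\frac{t^2/2\lambda}{1-\delta t^2/4\lambda}.
$$
If $\delta y>1$, there is nothing to prove. Otherwise take $t=\lambda r$. Then
$\log Z(t)-tr\le y(1+\delta y)-2y$, and Markov's inequality applies.
\end{proof}

Let $\tau$ be the joint $*$-distribution of $d$ unitaries in a tracial
$W^*$-probability space, and let $\tau_0$ be that of $d$ free Haar unitaries.
Following \cite{BV}, with the normalization of \cite{HPU}, put
$$
W(\tau,\tau_0)^2=\inf\ \frac12\sum_{i=1}^d\|u_i-v_i\|_2^2 ,
$$
where the infimum is over realizations $(u_i)$ of $\tau$ and $(v_i)$ of $\tau_0$
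in a common tracial space. For $U\in\SU(n)^d$ let $\tau_U$ be its
$*$-distribution under the normalized trace. We use the microstate free entropy
$$
\chi(\tau)=\inf_{O}\ \limsup_{n\to\infty}\frac1{n^2}
\log\operatorname{Prob}\{U\in\SU(n)^d:\tau_U\in O\},
$$
where $O$ runs over the weak* neighborhoods of $\tau$. For $d=1$ this is
$\Sigma$, by \cite[Theorem 1.2]{HPU}. The curvature argument of \cite{HPU,HU}
gives $-\chi(\tau)\ge\frac12W(\tau,\tau_0)^2$.

\begin{thm}\label{T-free}
For every $d$ and every $\tau$, with $W=W(\tau,\tau_0)$,
$$
-\chi(\tau)\ge\max\bigl\{W^2-10\,W^4,\ 0.85\,W^2\bigr\}.
$$
Already for $d=1$, the coefficient $1$ of $W^2$ in the first bound cannot be
increased.
\end{thm}

\begin{proof}
Independent Haar unitaries are asymptotically free \cite{V}. The same holds for
$\SU(n)$, since multiplying the matrices by phases does not change the modulus
of the trace of a word. So there are closed sets $A_n\subset\SU(n)^d$ of measure
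tending to $1$ such that $\tau_V\to\tau_0$ uniformly over $V\in A_n$. Let $g_n$
be the distance to $A_n$. The Poincar\'e inequality gives
$\int g_n=O(n^{-1/2})$.

Fix $0<w<W$. There is a neighborhood $O$ of $\tau$ such that, for large $n$,
$\tau_U\in O$ implies $g_n(U)\ge w\sqrt{2n}$. Otherwise we would find, along a
subsequence, tuples $U$ and $V\in A_n$ with $\tau_U\to\tau$ and
$\frac1{2n}\sum_i|U_i-V_i|^2\le w^2$, since the Hilbert--Schmidt distance is at
most the geodesic distance. A limit point of their joint $*$-distributions would
contradict the definition of $W$.

Apply Theorem \ref{T-conc} to $g_n$ with $r=w\sqrt{2n}-\int g_n$. Then
$y/n^2\to w^2$ and $\delta_ny\to10w^2$, so $-\chi(\tau)\ge w^2-10w^4$. Herbst's
argument \cite{BGL} bounds the same probability by
$\exp(-\alpha(\SU(n))r^2/2)$, so Theorem \ref{T-LSI} gives
$-\chi(\tau)\ge0.85w^2$. Now let $w\uparrow W$.

For the last assertion let $u$ have the law
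$(1+2\varepsilon\cos\theta)\,d\theta/2\pi$, whose free entropy is
$-\varepsilon^2$. Let $v$ be any Haar unitary in the same space, with trace
$\operatorname{tr}$, and put $w^2=\frac12\|u-v\|_2^2$. Write $v^*u=1-C+iB$ with
$B,C$ self-adjoint. Then $C\ge0$, $\operatorname{tr}C=w^2$ and
$\|B\|_2\le\sqrt2\,w$. Hence
$$
\varepsilon=\Re\operatorname{tr}\bigl(v(1-C+iB)\bigr)\le w^2+w .
$$
So $W\ge(1-o(1))\varepsilon$ as $\varepsilon\downarrow0$, while $W\to0$ by the
second bound.
\end{proof}

\section{Concluding remarks}

\subsection{A check on spheres}
For the real manifold $V_{n,1}$, which is a sphere of dimension $m=n-1$, the
gradient has rank at most two and $\Xi_-=0$. Then \eqref{F-Theta2} is
non-negative precisely for $\delta\ge-(4n-5)/(n-2)^2$, that is, for
$p\le(2m^2+1)/(m-1)^2$. This is the exponent which Bakry and Emery reach on
spheres by the heat flow. Likewise \eqref{F-nec}, continued to $p>2$ and with
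$v_-=0$, gives the Sobolev exponent $2m/(m-2)$.

\subsection{What is left open}
We have not found the exact thresholds. On the whole group, the distance from
the critical exponent to $2$ is located only between $2/D$ and about $10/D$. For
real Stiefel manifolds the equality $\alpha=\lambda$ is proved for $k\le n/9$
and disproved for $k\ge(n-1)/2$, and we do not know whether \eqref{F-k} is
sufficient.

We also do not know whether $\alpha(\SU(n))/\lambda$ converges. The natural
candidate for the limit is $\inf_\mu F(\mu)/(-2\Sigma(\mu))$. If this is right,
then the LSI constant of $\SU(n)$ is asymptotically determined by the best
constant in the free LSI of \cite{HPU} for $Q=0$. The proof of Theorem
\ref{T-LSI} places this infimum, and every limit point of
$\alpha(\SU(n))/\lambda$, in the interval $[0.85,0.92]$.

\appendix
\section{Proof of Lemma \ref{L-table}}

The row of $\cT$ is clear. Let $(K_a)$ be an orthonormal basis of $\g$. We use
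the completeness relations
\begin{equation}\label{F-compl}
\sum_aK_aZK_a=
\begin{cases}
\frac12\bigl(Z^{\mathsf T}-(\Tr Z)I\bigr)&\text{for }\SO(n),\\[2pt]
\frac1nZ-(\Tr Z)I&\text{for }\SU(n).
\end{cases}
\end{equation}
They give $\r\r^*(I)=-\sum_aK_a^2=\lambda I$.

Let $Z$ be self-adjoint and traceless. Then $\r^*(Z)=\sum_aK_a\otimes L_a$,
where $L_a=\frac12(ZK_a+K_aZ)$ in the real case and
$$
L_a=\frac12(ZK_a+K_aZ)-\frac1n\Tr(ZK_a)\,I
$$
in the complex case. In the latter case we also have $\sum_a\Tr(ZK_a)K_a=-Z$. By
\eqref{F-compl}, the matrix $\r\r^*(Z)=-\sum_aK_aL_a$ equals
$$
\Bigl(\frac\lambda2-\frac14\Bigr)Z=\frac{n-2}4\,Z
\qquad\text{or}\qquad
\Bigl(\frac\lambda2-\frac1{2n}-\frac1n\Bigr)Z=\frac{n^2-4}{2n}\,Z,
$$
respectively. So $\cS=\cS_0\oplus\cS_1\oplus\ker\r$ orthogonally, and the rows
of $\cR$ are proved. It remains to split $\ker\r$ and to compute $\cX$.

In the real case an element of $\cS$ is a tensor $A_{ijkl}$ which is
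antisymmetric in $i,j$ and in $k,l$ and symmetric under the exchange of the two
pairs. The map $\r$ is the Ricci contraction, and
$$
(\cX A)_{ijkl}=\frac12(A_{ilkj}+A_{ikjl}).
$$
The space $\cS$ is the orthogonal sum of the $4$-forms and of the tensors
satisfying the first Bianchi identity. On the former $\cX=-1$ and $\r=0$. On the
latter $\cX=\frac12$, by that identity. Take for $\cS_-$ the $4$-forms and for
$\cS_+$ their orthogonal complement in $\ker\r$.

In the complex case, \eqref{F-compl} and $\Tr\eta=0$ give, for $\eta\in\g$,
$$
\sum_a\Tr(K_a\eta K_a\eta)=\frac1n\Tr\eta^2,\qquad
\sum_a\Tr(K_a\eta L_a\eta)=\frac2n\Tr(Z\eta^2).
$$
Since $\eta^2=-\r(\eta\otimes\eta)$, this says that $\cX=-1/n$ on $\cS_0$ and
$\cX=-2/n$ on $\cS_1$. Now regard $\cS$ as the space of self-adjoint matrices on
$\mathbf C^n\otimes\mathbf C^n$ which commute with the flip $\sigma$ and have
vanishing partial traces. Then $\la A,B\ra=\Tr(AB)$ and
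$\la\cX A,B\ra=\Tr(\sigma AB)$, and $-\r(A)$ is the partial trace of $\sigma A$.
Hence $A\mapsto\sigma A$ is an involution of $\ker\r$, and it coincides there
with $\cX$. Take for $\cS_\pm$ its eigenspaces.\qed

\end{document}
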